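# MEMORY, PATIENCE AND MARKET SIZE IN LEARNING THE MONOPOLY PRICE

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** A monopolist posts one price per period to $N$ buyers, observes only sales, and does not know the distribution of valuations. Cho and Libgober (2025) construct, for a patient monopolist, an $\epsilon$ dominant algorithm that stores a few real numbers. We ask how many states such an algorithm needs if it is a finite automaton with one price per state and random transitions. Suppose that valuations lie in $[\underline v,1]$ with $\underline v<1/2$, that $\epsilon$ is small, and that $N\le\epsilon^{-1/2}$. Let $A=N\epsilon^2/(1-\delta)$, where $\delta$ is the discount factor. Over distributions with an increasing hazard rate and a Lipschitz density, no algorithm is $\epsilon$ dominant if $A$ is below a constant. If $A$ is above a larger constant, the least number of states is, up to constant factors,
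$$\frac{\epsilon^{-3/2}}{\sqrt{N\min\{N,\log A\}}}.$$
The result survives if the hazard rate condition is weakened to Myerson regularity. It also survives without smoothness, with $\epsilon^{-2}$ in place of $\epsilon^{-3/2}$.

**KEYWORDS.** Learning, Model uncertainty, Finite automata, Dominant strategy, Complexity cost, Patience

## 1. INTRODUCTION

This paper studies how much a monopolist must remember, and how patient he must be, to earn almost the full monopoly profit from an unknown demand curve.

Our starting point is Theorem 2.8 of Cho and Libgober (2025). They assume an increasing hazard rate and a Lipschitz density. Their theorem says that a recursion fitting a linear demand curve learns the optimal price and quantity uniformly, that it is $\epsilon$ dominant for discount factors near one, and that no forecast with fewer coefficients will do. They measure complexity by the number of real variables an algorithm handles, which is four for their recursion.

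That theorem does not determine how near one the discount factor must be. Its complexity measure also leaves the cost of accuracy open, because one real variable can hold any amount of information and the calendar is free. We follow Rubinstein (1986) and count the states of an automaton. Everything that is carried from one period to the next is then paid for, including digits and clocks.

We sharpen all three parts of the theorem. For valuations in $[\underline v,1]$ with $\underline v<1/2$, small $\epsilon$, and $N\le\epsilon^{-1/2}$ buyers per period, we obtain the following up to constant factors.

- An $\epsilon$ dominant algorithm exists when $1-\delta$ is at most of order $N\epsilon^2$, and not otherwise. Myerson regularity suffices, with no smoothness.
- We find the least number of states as a joint function of accuracy, patience, market size and the Hölder exponent of the density.
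- For fixed $N$, on the class of Cho and Libgober, forecasting within $\mu$ with confidence $1-\lambda$ takes order $\mu^{-3}\log(1/\lambda)$ states.

With one buyer per period, there is no conflict between memory and patience: a single machine attains the best order of both. In a large market they are substitutes. At the least admissible patience, $N$ buyers cut the required memory by the factor $\sqrt N$. The full saving, a factor $N$, requires a horizon that is longer by a factor exponential in $N$.

Much is known when memory is unrestricted. Kleinberg and Leighton (2003) prove a regret lower bound of order $\sqrt T$ over $T$ periods, and our patience bound adapts their kind of argument. Besbes and Zeevi (2015) study misspecified linear demand. Hong, Li and Luo (2020) attain regret of order $\sqrt T$ for smooth, strongly concave revenue. For regular distributions, Singla and Wang (2024) attain that order up to logarithmic factors. Paes Leme, Sivan, Teng and Worah (2023) bound the number of experiments needed to find a good price, and Jin, Tang, Wang and Zhang (2026) remove the logarithmic factors from that bound. Carpentier, Rouyer, Tsybakov and Akhavan (2026) do likewise for noisy convex minimization on a line. These last three papers do not charge for the experiments, and none of these papers counts states. As a by-product, our machine has regret $O(\sqrt T)$, with no logarithm, over all regular distributions on $[0,1]$ when $T$ is known.

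Our search borrows from this work. Comparing points at ever finer tolerances follows Agarwal, Foster, Hsu, Kakade and Rakhlin (2011). A preliminary scale estimate and a grid of reciprocal prices appear in Jin et al. (2026). Error probabilities that are smallest at coarse scales appear in Carpentier et al. (2026).

The closest work on memory concerns inference from a given data source. Hellman and Cover (1970) solve binary testing with finite memory, and Wilson (2014) develops its economic implications. We use counters of their type. Leighton and Rivest (1986) derive lower bounds from the Markov chain tree theorem, and Jain and Tyagi (2018) show that an estimator must divide its states among parameter values. Our lower bound uses both ideas. A $\sqrt{\log}$ gain from waiting for tail events appears in the finite-sample Gaussian problem of Cover, Freedman and Hellman (1976). Storing only the residue of an observation is a form of the binning of Wyner and Ziv (1976). What is new here, to our knowledge, is the matching pair of bounds for a seller who chooses his own experiments and pays for them.

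Section 2 describes the model and states the results. Section 3 builds the machine, Section 4 explains the bounds informally, and Section 5 discusses their limits. The appendix contains the proofs.

## 2. DESCRIPTION

**2.1. Demand.** In each period, $N$ new buyers draw valuations independently from a continuous distribution $F$ supported in $[\underline v,1]$. We assume $0\le\underline v<1/2$, which says that the uniform distribution has an interior optimal price. Write
$$D(p)=1-F(p),\qquad R(p)=pD(p),\qquad R^*=\max_pR(p),\qquad \Delta(p)=R^*-R(p),$$
and let $p^*$ be a maximizer. At the price $p_t$, the fraction $q_t$ of buyers who purchase satisfies $Nq_t\sim\mathrm{Bin}(N,D(p_t))$.

**2.2. Underspecification.** Call $F$ *regular* if $1/D$ is convex on $[0,\infty)$, where $1/0=\infty$. This is the familiar equivalent form of the condition of Myerson (1981); see Ewerhart (2013). An increasing hazard rate makes $-\log D$ convex and so implies regularity.

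Fix $\eta>0$ and $\kappa\in[0,1]$. Let $\mathcal R_0$ be the set of regular distributions. For $\kappa>0$, let $\mathcal R_\kappa$ consist of those with a density satisfying
$$|f(v)-f(v')|\le\eta|v-v'|^\kappa\qquad\text{on }[\underline v,1].$$
Let $\mathcal M_\kappa$ consist of the members of $\mathcal R_\kappa$ with a continuous density and an increasing hazard rate on $(\underline v,1)$. The class $\mathcal F^\eta$ of Cho and Libgober is $\mathcal M_1$. The monopolist knows only the class that contains $F$.

**2.3. Seller's Problem.** An *algorithm* $\mathcal A$ is any rule, possibly random, that chooses prices and forecasts from past prices and quantities. Its payoff is
$$\mathcal V(\mathcal A,F)=(1-\delta)\,\mathbb E\sum_{t\ge1}\delta^{t-1}p_tq_t .$$

**2.4. Complexity Measure.**

**Definition 2.1.** A *machine* consists of a finite set of states $S$, an initial distribution, a price $p(s)$ and a forecast $\varphi(s)\in\mathbb R^2$ for each state, and time-invariant transition probabilities $\Pi(s'\mid s,q)$. Its complexity is $|S|$.

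A machine may be tailored to the parameters of the problem, but not to $F$. An algorithm whose registers, including its price and any clock, occupy $b$ bits is a machine with at most $2^b$ states.

This measure refines that of Cho and Libgober. A machine handles one state index, one datum, and a price–quantity forecast, which amounts to a linear demand curve. So every machine scores four on their count, except that it randomizes in the update and not in the price.

**2.5. Algorithm Game.** Nature chooses $F$ from a class $\mathcal G$. Against a known $F$ the best payoff is $R^*$. Being an $\epsilon$ best response to every belief on $\mathcal G$ therefore reduces to the following.

**Definition 2.2.** $\mathcal A$ is *$\epsilon$ dominant on* $\mathcal G$ if $R^*-\mathcal V(\mathcal A,F)\le\epsilon$ for all $F\in\mathcal G$.

Unless stated otherwise, constants depend only on $(\underline v,\eta,\kappa)$. The letters $c$ and $C$ denote positive constants that may change from line to line.

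**Theorem 2.3.** *There are constants $c_0,C_0,\epsilon_0>0$ with the following property. Let $\epsilon\le\epsilon_0$, $1\le N\le\epsilon^{-1/2}$ and $\delta\in(0,1)$. Put*
$$A=\frac{N\epsilon^2}{1-\delta}\qquad\text{and, for }A>1,\qquad M=\frac{\epsilon^{-(2+\kappa)/(1+\kappa)}}{\sqrt{N\min\{N,\log A\}}}.$$

1. *If $A\le c_0$, no algorithm is $\epsilon$ dominant on $\mathcal M_\kappa$.*
2. *If $A\ge C_0$, some machine with at most $C_0M$ states is $\epsilon$ dominant on $\mathcal R_\kappa$, at $\delta$ and at every larger discount factor.*
3. *If $A\ge C_0$, every machine that is $\epsilon$ dominant on $\mathcal M_\kappa$ has at least $c_0M$ states.*

*Proof.* See Appendix A. □

The upper bound holds on the larger class and the lower bounds hold on the smaller one. The theorem thus settles every class in between. For fixed $N$, solving for $\epsilon$ shows that the least worst-case loss of a machine with $m$ states is of order
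$$m^{-(1+\kappa)/(2+\kappa)}+\sqrt{1-\delta}.$$
The first term is $m^{-2/3}$ for Lipschitz densities and $m^{-1/2}$ without smoothness. The Lipschitz assumption saves memory, but it does not change the order of the patience required.

We turn to forecasts. An algorithm *learns by date $T$* if, for every $F\in\mathcal M_1$, its forecasts $\varphi_t$ satisfy
$$\mathbb P\big(\exists t\ge T:\ |\varphi_t-(p^*,D(p^*))|>\mu\big)\le\lambda .$$

**Theorem 2.4.** *Fix $N$, and let constants depend on it. Let $\mu$ be sufficiently small, $\lambda\le1/4$ and $L=\log(1/\lambda)$.*

1. *Some machine with $O(\mu^{-3}L)$ states learns by date $O(\mu^{-4}L^3)$. Some machine with $O(\mu^{-3}L^2)$ states learns by date $O(\mu^{-4}L)$.*
2. *A machine that learns by some date has at least $c\mu^{-3}L$ states. An algorithm that learns by date $T$ has $T\ge c\mu^{-4}L$.*

*Proof.* See Appendix A. □

The new content of Theorem 2.4 is the number of states. The exponent four is the classical one for noisy optimization (Polyak and Tsybakov (1990)). It shows that the date in display (2.13) of Cho and Libgober, printed as $\mu^{-\omega}$ times logarithms with $\omega<1$, cannot be attained; their appendix works with $\mu^{-1/\omega}$. Our proofs do not use their theorem.

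## 3. CONSTRUCTION

Fix a large integer $n$. For $k=0,\dots,n$, put
$$\gamma_k=2^{-k},\qquad r_k=n-k+1,\qquad h=\gamma_n^{1/(1+\kappa)} .$$

**3.1. Duels and Tests.** A *probe* is a price $p$ together with numbers $a,b\ge0$ such that $a+b\le2$. Its *value* is $U=a+bD(p)$.

To run a probe, the machine charges $p$. It marks each buyer who purchases with probability $(1+a+b)/4$, and each other buyer with probability $(1+a)/4$, independently. The number of marks is
$$X\sim\mathrm{Bin}(N,\rho),\qquad \rho=(1+U)/4\in[1/4,3/4].$$
Given $q$, the law of $X$ does not involve $F$. Hence $X$ can be drawn as part of a transition and need not be stored.

A *duel* between two probes uses a function $\psi$ with values in $[0,1]$ and a counter that starts at $0$. In each period a fair coin selects the probe to be run. With probability $\psi(X)$, the counter moves up one step if this is probe 1 and down one step if it is probe 2. Probe 1 wins at $K$, and probe 2 wins at $-K$. For a *tolerance* $\gamma\le1$, we use two kinds of duel.

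- The *plain duel* has $\psi(X)=X/N$ and $K=\lceil3\ell/\gamma\rceil$. We take $\ell=3$ unless stated otherwise.
- The *periodic duel* requires $\gamma\le N^{-1/2}$ and a parameter $z$ with $8\le z\le N/132^2$. Put $W=\sqrt{Nz}$. The machine first runs probe 1 once, obtains $X_0$, and stores $j=\lfloor X_0/W\rfloor \bmod 32$. It then uses
$$\psi(X)=\mathbb I\{\lfloor X/W\rfloor\equiv j+4 \pmod{32}\},\qquad K=\lceil6/(W\gamma)\rceil .$$

A *test of order $r$* repeats a duel independently until one probe has won $r$ times.

**3.2. Comparisons.** A *comparison of depth $i$* between prices $p,p'\le1$ goes through the levels $k=0,\dots,i$. At level $k$ it performs two tests of tolerance $\gamma_k$ and order $r_k$.

1. It tests $R(p)$ against $R(p')+\gamma_k$. If the former wins, it *declares* $p$ and stops.
2. It tests $R(p')$ against $R(p)+\gamma_k$. If the former wins, it declares $p'$ and stops.

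If level $i$ is passed, nothing is declared. The *plain version* of the machine uses only plain duels. The *periodic version* uses periodic duels at the levels with $\gamma_k\le N^{-1/2}$, and plain duels at the others.

**3.3. Search.** Choose $\theta_0\in[1/2,1)$ so that, if $\underline v>0$, the ratio $\underline v/\theta_0$ is an integer power of two.

The machine first finds the scale of valuations. For $\theta=\theta_0,\theta_0/2,\dots$, as long as $\theta\ge h$, it tests $D(\theta)$ against the constant $3/8$. These tests use plain duels, tolerance $1/8$ and order $r_0$, and we count them as level $0$. The machine keeps the first $\theta$ for which $D(\theta)$ wins. If there is none, it charges $h$ forever.

It then searches over reciprocal prices. A real number $u$ stands for the price $1/\max\{u,1\}$, whose revenue and loss we write as $R[u]$ and $\Delta[u]$. The machine holds a mesh $w$, a center $\bar u$ and an incumbent $x$, all initially equal to $1/\theta$. In each stage $i=0,\dots,n$ it takes two steps, using comparisons of depth $i$.

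**(a)** For each $y$ in the grid $\Gamma=\{\bar u+jw:\ j=-8,\dots,8\}$ in turn, compare $x$ with $y$. If $y$ is declared, it becomes the incumbent.

**(b)** Compare $x$ with $x-4w$ and with $x+4w$. If $x$ is declared both times and $w>h/\theta^2$, set $\bar u=x$ and halve $w$.

After stage $n$, the machine charges the incumbent's price forever.

## 4. HEURISTICS

This section is informal, and the proofs do not rely on it.

**4.1. Counting States.** A Hölder density can be altered on an interval of length $\epsilon^{1/(1+\kappa)}$ so that demand moves by order $\epsilon$ inside the interval and not at all outside. The alteration changes which prices are $\epsilon$ optimal. Only states that charge a price in the interval can detect it. With one buyer, each such state shifts the log odds of the machine's behavior by $O(\epsilon)$. Every interval therefore needs about $1/\epsilon$ states of its own, and there are about $\epsilon^{-1/(1+\kappa)}$ intervals.

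**4.2. Trading Patience for Memory.** With $N$ buyers, a sales figure $\sqrt z$ standard deviations from its mean carries log odds of order $\epsilon\sqrt{Nz}$. A machine that reacts only to such figures can use a counter that is shorter by the factor $\sqrt{Nz}$. It must wait $e^{O(z)}$ periods for each step, so it can afford $z$ of order $\log A$. In any case $z$ cannot exceed order $N$.

Recognizing an unusual figure seems to require remembering mean sales, which would cost about $\sqrt{N/z}$ states and cancel most of the saving. The periodic duel avoids this cost. Coarser levels have already shown that the two means are close, so a residue modulo $32$ is enough.

**4.3. Avoiding Logarithms.** The loss is convex, after a change of scale, in the reciprocal of the price. Halving the mesh at least halves a bound on the loss of the best grid point. If the mesh cannot be halved, two distant points earn nearly the same revenue, and convexity shows that the bound is already small. So each stage needs only a bounded number of comparisons. Coarse levels are cheap and can be made very reliable. The last levels may err with constant probability, because their errors cost little.

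## 5. CONCLUDING REMARKS

Our machines hold their price in the state. Cho and Libgober add noise to the price and let the algorithm observe the result. One might allow this free of charge. A *price-reading machine* draws its price from an arbitrary state-dependent distribution and may condition its transition on the draw.

**Proposition 5.1.** *Under the assumptions of Theorem 2.3(3), a price-reading machine that is $\epsilon$ dominant on $\mathcal M_\kappa$ has at least $cM/A$ states. If the price in each state is confined to an interval of length $B\epsilon^{1/(1+\kappa)}$, it has at least $cM/(1+B)$ states.*

*Proof.* See Section A.6. □

Free price noise thus saves at most a constant factor when the noise is local or when patience is of the least admissible order. We do not know whether it helps a very patient monopolist whose noise is unrestricted.

Our results also leave open markets with $N>\epsilon^{-1/2}$, machines with deterministic transitions, and whether one machine attains both lower bounds of Theorem 2.4 as $\lambda\to0$. We have not tried to make the constants small.

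## APPENDIX A. PROOF OF THEOREMS 2.3 AND 2.4

**A.1. Outline of Proof.** Section A.2 analyzes tests and comparisons. Section A.3 shows that the search succeeds when no test errs. Section A.4 accounts for errors and states, and proves Theorem 2.3(2). Section A.5 proves Theorem 2.4(1). Section A.6 proves all lower bounds.

We write $\mathrm{KL}$ for relative entropy and $\mathrm{kl}$ for its Bernoulli version. We use Hoeffding's inequality: if $X\sim\mathrm{Bin}(N,\rho)$, then $X-N\rho$ exceeds $t$, or falls below $-t$, with probability at most $e^{-2t^2/N}$ each.

**A.2. Preliminaries.** A duel or test of tolerance $\gamma$ *errs* if the probe with the smaller value wins although the values differ by at least $\gamma$. For periodic duels, we count this as an error only if the values also differ by at most $5\gamma$.

**Lemma A.1.** *The following hold for all values of the probes. Durations are expected remaining durations, from any state of the duel.*

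1. *A plain duel with $\ell\ge1$ errs with probability at most $e^{-\ell}$. It has $O(\ell/\gamma)$ states and duration $O(\ell^2/\gamma^2)$.*
2. *A periodic duel errs with probability at most $1/16$. It has $O(1+1/(W\gamma))$ states and duration $O(e^{7000z}/(N\gamma^2))$.*
3. *A test of order $r$ errs with probability at most $4^{-r}$. It uses fewer than $2r$ duels and at most $r^2$ times the states of one duel.*

*Proof.* Let $\Psi(\rho)=\mathbb E_\rho\psi(X)$, and let $\Psi_1,\Psi_2$ be its values at the two probes. The moves of the counter form a simple random walk with odds $\Psi_1:\Psi_2$. By the gambler's ruin formulas, probe 2 wins with probability
$$\frac{\Psi_2^K}{\Psi_1^K+\Psi_2^K}\le\Big(\frac{\Psi_2}{\Psi_1}\Big)^K ,$$
and the expected number of moves from any position is at most $4K^2$. The expected duration is therefore at most $1+4K^2/\min\{\Psi_1,\Psi_2\}$. The counter and the selected probe take at most $4K$ states.

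(1) Here $\Psi(\rho)=\rho\ge1/4$, and $|\log(\rho_1/\rho_2)|\ge|U_1-U_2|/3$. The claims follow.

(2) Let $\rho\in[1/4,3/4]$ and $Y=X-N\rho$. For $0<k<N$, Lemma 17.5.1 of Cover and Thomas (2006) gives
$$\mathbb P(X=k)\ge(2N)^{-1/2}e^{-N\,\mathrm{kl}(k/N,\rho)}.$$
Moreover $\mathrm{kl}(k/N,\rho)\le\frac{16}3(k/N-\rho)^2$.

Call an interval $[JW,(J+1)W)$ with $J$ an integer a *band*. A band contains at least $W-1\ge\sqrt{2N}$ integers, and $33W\le N/4$. Hence, for $t\le33$,
$$\text{a band contained in }[N\rho,\,N\rho+tW]\text{ has probability at least }e^{-6t^2z}.\tag{A.1}$$
Whatever the residue $j$, some band on which $\psi=1$ lies in $[N\rho,N\rho+33W]$. Thus $\Psi\ge e^{-7000z}$. Since $K=O(1/(\sqrt N\gamma))$, this gives the bound on duration. Storing $j$ multiplies the number of states by $32$.

Now suppose $\gamma\le|U_1-U_2|\le5\gamma$. Then $|N\rho_1-N\rho_2|\le W$. With probability at least $1-2e^{-2z}$ we have $|X_0-N\rho_1|\le W$. Condition on such an $X_0$, and take any $\rho$ between $\rho_1$ and $\rho_2$, so that $|X_0-N\rho|\le2W$.

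On the band with index $\lfloor X_0/W\rfloor+4$ we have $W<Y<7W$. Two facts follow. First, $\Psi(\rho)\ge e^{-294z}$ by (A.1). Second, $\psi(X)=1$ implies that $Y>W$ or $Y<-25W$. Differentiating the binomial law, and using the Cauchy–Schwarz and Hoeffding inequalities,
$$\begin{aligned}\rho(1-\rho)\Psi'(\rho)=\mathbb E[Y\psi(X)]&\ge W\Psi(\rho)-\mathbb E\big[(W+|Y|)\,\mathbb I\{Y<-25W\}\big]\\&\ge W\Psi(\rho)-2We^{-625z}\ \ge\ W\Psi(\rho)/2 .\end{aligned}$$
So $(\log\Psi)'\ge2W$ between $\rho_1$ and $\rho_2$. The probe with the larger value thus has a $\Psi$ that is larger by a factor of at least $e^{W\gamma/2}$. The error probability is at most $e^{-3}+2e^{-16}<1/16$.

(3) An error requires $r$ errors among $2r-1$ independent duels. This has probability at most $2^{2r-1}16^{-r}$. The two scores take $r^2$ values. □

**Lemma A.2.** *Suppose that, in a comparison, no test at a level at most $k$ errs. A price declared at one of these levels has strictly higher revenue than the other price. If level $k$ is passed, the two revenues differ by less than $2\gamma_k$.*

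*Proof.* We use induction on $k$. On entering level $k$, the revenues differ by at most $4\gamma_k$. This is trivial for $k=0$ and is the induction hypothesis otherwise. The values in each test therefore differ by at most $5\gamma_k$. As the test does not err, the winner's value exceeds the loser's value minus $\gamma_k$. Applying this to the two tests gives both claims. □

**A.3. Convergence.** Fix $F\in\mathcal R_\kappa$. We begin with two consequences of regularity.

First,
$$D(p)\le1/2\quad\Longrightarrow\quad R^*\le p.\tag{A.2}$$
Indeed, $1/D$ is convex and equals $1$ at $0$. Hence $1/D(p')\ge p'/p$ for $p'\ge p$, so that $R(p')\le p$. Lower prices also earn at most $p$.

Second, the function $g(u)=1/R[u]$ equals $u/D(1/u)$ for $u>0$. It is thus the perspective of a convex function, and is convex. It is infinite for $u\le1$, so it is convex on all of $\mathbb R$. Since $g(u)/u\to1$ as $u\to\infty$, its slopes are at most $1$.

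Put $u^*=1/p^*$ and
$$G(u)=(R^*)^2\big(g(u)-g(u^*)\big),\qquad \Phi(w)=\min\{G(u^*-w),\,G(u^*+w)\}.$$
Then $G$ is convex and $G(u)=R^*\Delta[u]/R[u]\ge\Delta[u]$. The function $\Phi$ is nondecreasing, and
$$\Phi(w/2)\le\Phi(w)/2,\qquad \Phi(w)\le(R^*)^2w.\tag{A.3}$$

If $\kappa>0$, the density is at most $\bar f=2+\eta$. Hence $D(p)<1/2$ implies $p>1/(2\bar f)$.

Suppose that no scale test errs. If no scale is kept, then $D(\theta)<1/2$ for some $\theta<2h$. For $\kappa>0$ and large $n$, this is impossible. For $\kappa=0$, it gives $R^*<2\gamma_n$ by (A.2), so every price loses at most $2\gamma_n$.

If $\theta$ is kept, then $D(\theta)>1/4$ and $D(2\theta)<1/2$. By (A.2),
$$\theta/4<R(\theta)\le R^*\le2\theta.\tag{A.4}$$
If $\kappa>0$, we also have $\theta>1/(4\bar f)$.

**Lemma A.3.** *If a scale is kept and no test errs up to the end of stage $i$, then $\Delta[x]\le C\gamma_i$ at the end of that stage.*

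*Proof.* By Lemma A.2, the incumbent's revenue never falls. So $R[x]\ge R^*/8$ throughout, by (A.4). Since $w\le1/\theta$, (A.3) and (A.4) give $\Phi(w)\le2R^*$ throughout.

We claim that, at the start of stage $i$,
$$|u^*-\bar u|\le8w,\qquad\text{and}\qquad \Phi(w)\le1024\gamma_i\ \text{ or }\ w\le h/\theta^2.\tag{A.5}$$
This holds for $i=0$, because $0<u^*\le1/R^*<4/\theta$.

Assume (A.5), and let $y^\circ$ be the grid point with the highest revenue. The grid has a point within $w$ of $u^*$ on each side, so $G(y^\circ)\le\Phi(w)$. After step (a), Lemma A.2 gives
$$R[x]\ge R[y^\circ]-2\gamma_i.\tag{A.6}$$

*Case 1: $x$ is declared twice in step (b).* Then $G(x)<G(x\pm4w)$, and convexity gives $|u^*-x|<4w$. If the mesh is halved, (A.5) for stage $i+1$ follows from (A.3). If it is not halved, then $w\le h/\theta^2$, and (A.5) persists.

*Case 2: $x$ is not declared against some $y=x\pm4w$.* The grid is unchanged, so it suffices to show that $\Phi(w)\le512\gamma_i$. This is clear if $\gamma_i\ge R^*/32$.

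Otherwise $R[y]\ge R[x]-2\gamma_i\ge R^*/16$. For either $y'\in\{x,y\}$, (A.6) then gives
$$G(y')-G(y^\circ)=(R^*)^2\,\frac{R[y^\circ]-R[y']}{R[y^\circ]\,R[y']}\le128\cdot4\gamma_i .$$
One of these two points is at least $2w$ away from $u^*$. Hence
$$2\Phi(w)\le\Phi(2w)\le\Phi(w)+512\gamma_i .$$
Since $\Phi(w)$ is finite, $\Phi(w)\le512\gamma_i$. This proves the claim.

By (A.6), it remains to show that $\Delta[y^\circ]\le C\gamma_i$. This is immediate if $\Phi(w)\le1024\gamma_i$, so let $w\le h/\theta^2$.

If $\kappa=0$, then (A.3) and (A.4) give $\Delta[y^\circ]\le\Phi(w)\le4h=4\gamma_n$.

If $\kappa>0$, then $w\le Ch\le1$ for large $n$. The grid lies in the lattice $w\mathbb Z$. If $\underline v>0$, this lattice contains $1/\underline v$, by the choice of $\theta_0$. The least lattice point $u\ge u^*$ belongs to the grid. Its price $p$ satisfies $\underline v\le p\le p^*$ and $p^*-p\le w$.

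If $p^*=\underline v$, this price is optimal. Otherwise $R'(p^*)=0$. The derivative $R'=D-pf$ is Hölder of exponent $\kappa$ on $[\underline v,1]$, with a uniform constant. Therefore $\Delta(p)\le Cw^{1+\kappa}\le C\gamma_n$. □

**A.4. Loss and Size.**

**Proposition A.4.** *For large $n$, the following hold for all $F\in\mathcal R_\kappa$ and all $T\ge1$.*

1. *The plain version has $O(1/(h\gamma_n))$ states, and*
$$\mathbb E\sum_{t\le T}\Delta(p_t)\le C\Big(\gamma_nT+\frac1{\gamma_n}\Big).$$
2. *If $N\le\gamma_n^{-1/2}$, the periodic version has $O(1/(h\gamma_n\sqrt{Nz}))$ states, and*
$$\mathbb E\sum_{t\le T}\Delta(p_t)\le C\Big(\gamma_nT+\frac{e^{7000z}}{N\gamma_n}\Big).$$

*Proof.* *Errors.* Let $k^*$ be the lowest level at which a test errs during the whole run, and put $Z=r_{k^*}\gamma_{k^*}$. If no test errs, put $k^*=\infty$ and $Z=0$.

Level $k$ occurs in $r_k$ stages, each with $19$ comparisons. There are at most $n$ scale tests. So at most $39r_k$ tests have level $k$. Since $\gamma_k=2^{r_k-1}\gamma_n$, Lemma A.1 gives
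$$\mathbb EZ\le\sum_k39r_k^2\,4^{-r_k}\gamma_k\le C\gamma_n.\tag{A.7}$$

We claim that, on every path, a price charged at level $k$ loses at most $C(\gamma_k+Z)$, and the final price loses at most $C(\gamma_n+Z)$. This is trivial if $k=0$ or $k^*=0$. The case in which no scale is kept was treated in Section A.3. So let $k^*\ge1$, and suppose that a scale is kept.

Stages before $k^*$ contain no error, and Lemma A.3 applies to them. From stage $k^*$ on, the incumbent is replaced at most $17r_{k^*}$ times. By Lemma A.2, a replacement declared below level $k^*$ raises revenue. Any other replacement has passed level $k^*-1$, and so lowers revenue by at most $4\gamma_{k^*}$.

Hence every incumbent in stage $i$ loses at most $C\gamma_{\min\{i,k^*\}}+68Z\le C(\gamma_i+Z)$. At level $k\le i$, Lemma A.2 shows that the opponent's revenue is within $4\gamma_{\min\{k,k^*\}}$ of the incumbent's. The claim follows.

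*Loss.* Let $\tau_k$ bound the expected duration of a duel at level $k$. The expected number of periods spent at level $k$ is at most $78r_k^2\tau_k$. The claim and (A.7) give
$$\mathbb E\sum_{t\le T}\Delta(p_t)\le C\gamma_nT+C\sum_kr_k^2\gamma_k\tau_k .$$
In the plain version, the last sum is at most $C\sum_kr_k^2/\gamma_k\le C/\gamma_n$.

In the periodic version, the plain levels have $1/\gamma_k<\sqrt N$. The sum is then at most
$$C\big(n^3\sqrt N+e^{7000z}/(N\gamma_n)\big).$$
The first term is absorbed by the second, because $n^3N^{3/2}\gamma_n\le n^3\gamma_n^{1/4}\le C$.

*States.* On every path, $w>h/(2\theta^2)$, $\bar u\in w\mathbb Z$ and $|\bar u-1/\theta|\le16/\theta$. For given $\theta$ and $w$, there are at most $33/(\theta w)$ centers. Summing the geometric series, first in $w$ and then in $\theta$, gives $O(1/h)$ triples $(\theta,w,\bar u)$.

Besides this triple, a state records:

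- the position of $x$ in the grid, the current comparison and test, and one bit for step (b), which together take boundedly many values;
- the level $k$, and the stage, which takes $r_k$ values given $k$;
- the state of the current test.

Let $m_k$ be the number of states of a duel at level $k$. The machine has at most $Ch^{-1}\sum_kr_k^3m_k$ states. This bound also covers the scale tests and the absorbing states.

In the plain version, the sum is $O(1/\gamma_n)$. In the periodic version, $m_k\le C(\sqrt N+1/(W\gamma_k))$, so the sum is $O(n^4\sqrt N+1/(W\gamma_n))$. The first term is absorbed by the second, because $W\le N\le\gamma_n^{-1/2}$. □

Taking $\gamma_n$ of order $T^{-1/2}$ in part 1 gives the regret bound mentioned in the introduction.

*Proof of Theorem 2.3(2).* Suppose $N\ge8\cdot132^2$. Use the periodic version with
$$z=\min\{N/132^2,\ (\log A)/14000\}.$$
Then $z\ge8$ if $C_0$ is large, and $e^{7000z}\le\sqrt A$. Average the bound of Proposition A.4 over $T$ with the weights $(1-\delta)^2\delta^{T-1}$. For some constant $C_1\ge1$, this gives
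$$R^*-\mathcal V\le C_1\gamma_n+C_1\frac{(1-\delta)\sqrt A}{N\gamma_n}.$$
Choose $n$ with $\epsilon/(4C_1)<\gamma_n\le\epsilon/(2C_1)$. Then $N\le\gamma_n^{-1/2}$, as required. The loss is at most $\epsilon/2+4C_1^2\epsilon/\sqrt A$, which is at most $\epsilon$ for large $C_0$. For the same machine, the bound only improves as $\delta$ rises. The number of states is $O(M)$.

If $N<8\cdot132^2$, the same calculation applies to the plain version, with $N$ absorbed into the constants. □

**A.5. Confidence.** We prove Theorem 2.4(1). Use the plain version with $\kappa=1$ and with $\gamma_n$ of order $\mu^2$, so that $h$ is of order $\mu$.

After the search, hold the final price $p$ fixed and bisect $[0,1]$ for $J=\lceil\log_2(8/\mu)\rceil$ rounds. Each round tests $D(p)$ against the current midpoint with tolerance $\mu/8$, and keeps the upper half if $D(p)$ wins. The order of the test is the number of rounds left, counting the current one. The machine then enters an absorbing state that forecasts $p$ and the midpoint of the last interval.

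Put $\ell_r=\lceil2r+L+C\rceil$. Replace every test of order $r$, throughout the machine, in one of two ways:

- **(I)** by a single plain duel with $\ell=\ell_r$;
- **(II)** by a test of order $\ell_r$.

Either replacement errs with probability at most $e^{-\ell_r}$. There were $O(r)$ tests of order $r$. So, for large $C$, some test errs with probability at most $\lambda/2$.

*Accuracy.* Suppose that no test errs. Lemma A.3 gives $\Delta(p)\le C\gamma_n$, and $R(p)\ge\theta/4\ge c$. On $\mathcal M_1$, the function $\log R(v)+v^2/2$ is concave on $(0,1)$. Therefore
$$(p-p^*)^2/2\le\log\big(R^*/R(p)\big)\le C\gamma_n .$$
Taking $\gamma_n$ to be a small enough multiple of $\mu^2$ gives $(1+\bar f)|p-p^*|\le\mu/2$. The bisection finds $D(p)$ within $\mu/4$. The forecast is thus within $\mu$ of $(p^*,D(p^*))$.

*States.* Let $d=1$ under (I) and $d=2$ under (II). The count in Section A.4 becomes
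$$Ch^{-1}\sum_kr_k(r_k+L)^d/\gamma_k=O(\mu^{-3}L^d).$$
The bisection adds $Ch^{-1}\sum_{r\le J}2^{J-r}(r+L)^d/\mu=O(\mu^{-3}L^d)$ states.

*Time.* List in order all the slots in which a duel may occur, and let $T_j$ be the duration of slot $j$, which is zero if the slot is unused. Let $\tau_j$ be the bound of Lemma A.1 for that slot, and put $\tau=\max_j\tau_j$.

The bound $\tau_j$ holds from every state of the duel. Hence the Markov property gives $\mathbb E[T_j^k\mid\text{past}]\le k!\,\tau_j^k$ for all $k$. It follows that $\mathbb E[e^{T_j/(2\tau)}\mid\text{past}]\le e^{\tau_j/\tau}$. By Markov's inequality, with probability at least $1-\lambda/2$,
$$\sum_jT_j\le2\sum_j\tau_j+2\tau\log(2/\lambda).$$
Under (I), both $\sum_j\tau_j$ and $\tau$ are $O(\mu^{-4}L^2)$. Under (II), they are $O(\mu^{-4}L)$ and $O(\mu^{-4})$ respectively. This gives the two dates. □

**A.6. Lower Bounds.** We need three lemmas. The first supplies pairs of distributions that differ only locally.

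**Lemma A.5.** *There are constants $\beta,d_0>0$ with the following property. For every small $w$, there are at least $c/w$ disjoint intervals $I=[\bar p-4w,\bar p+4w]$, each with a pair $F_+,F_-\in\mathcal M_\kappa$ such that:*

1. *$D_+=D_-$ outside $I$. On $I$, both lie in $[d_0,1-d_0]$ and differ by at most $Cw^{1+\kappa}$.*
2. *Under $F_+$, we have $p^*\le\bar p-\beta w$, and every price $p\ge\bar p$ loses at least $cw^{1+\kappa}$.*
3. *Under $F_-$, we have $p^*\ge\bar p+\beta w$, and every price $p\le\bar p$ loses at least $cw^{1+\kappa}$.*

*Proof.* Let $\chi_+$ interpolate linearly between the points $(-2,-3)$, $(-1,1)$, $(2,1)$ and $(4,3)$, and be constant outside $[-2,4]$. Put $\chi_-(t)=-\chi_+(-t)$. Both functions are nondecreasing and $4$-Lipschitz. They agree outside $[-4,4]$, and each integrates to zero over $[-4,4]$.

Let $\phi(p)=1/p-1/(1-p)$, which is decreasing. Fix a small constant $\alpha\le1/10$, and take $I\subset[1/2,\,1/2+\alpha/11]$. On this range, $|\phi'|\le11$ and $|\phi|\le\alpha$. For $v\in[\underline v,1]$, define
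$$H_\pm(v)=\phi(\bar p)+\alpha w^\kappa\chi_\pm\Big(\frac{v-\bar p}w\Big),\qquad D_\pm(v)=\frac{1-v}{1-\underline v}\exp\Big(-\int_{\underline v}^vH_\pm\Big).$$
Since $|H_\pm|\le4\alpha$, the hazard rate $1/(1-v)+H_\pm(v)$ is increasing and at least $0.6$. The density is
$$f_\pm(v)=\frac{1+(1-v)H_\pm(v)}{1-\underline v}\exp\Big(-\int_{\underline v}^vH_\pm\Big).$$
We have $|H_\pm(v)-H_\pm(v')|\le6\alpha|v-v'|^\kappa$. So $f_\pm$ is continuous, with Hölder constant at most an absolute multiple of $\alpha$. For small $\alpha$, it follows that $F_\pm\in\mathcal M_\kappa$.

The integrals of $H_+$ and $H_-$ agree outside $I$ and differ by $O(w^{1+\kappa})$ on $I$. Also, on $I$,
$$0.4e^{-0.4}\le D_\pm\le e^{-0.6(1/2-\underline v)}<1.$$
This proves (1).

On $(\underline v,1)$ we have $(\log R_\pm)'=\phi-H_\pm$. Put $\beta=\alpha/22$. For $p\ge\bar p-\beta w$,
$$(\log R_+)'(p)\le11\beta w-\alpha w^\kappa\le-\alpha w^\kappa/2 .$$
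Integrating from $\bar p-\beta w$ gives (2). Symmetrically, $(\log R_-)'\ge\alpha w^\kappa/2$ on $(\underline v,\bar p+\beta w]$, and $R_-$ increases on $[0,\underline v]$. This gives (3). □

Let $t^\circ$ be an independent random date with $\mathbb P(t^\circ=t)=(1-\delta)\delta^{t-1}$. The discounted loss of an algorithm is $\mathbb E\Delta(p_{t^\circ})$. The next lemma is an entrywise perturbation bound of the kind proved by O'Cinneide (1993).

**Lemma A.6.** *Consider two Markov chains on a finite set with the same initial law. Suppose their transition matrices agree outside $m_0$ rows, and that in those rows corresponding entries are within a factor $e^\xi$ of each other. Then the laws $\nu,\nu'$ of their states at date $t^\circ$ satisfy $\nu'\le e^{2\xi m_0}\nu$.*

*Proof.* The law $\nu$ is stationary for the chain that restarts from the initial law with probability $1-\delta$ in each period. This chain is irreducible on the reachable states, which are the same for both chains.

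By the Markov chain tree theorem (see Leighton and Rivest (1986)), $\nu(s)$ is proportional to the sum, over spanning trees directed toward $s$, of the product of the transition probabilities on the tree's edges. A tree uses at most one entry from each row. So each such sum, and the normalizing total, changes by a factor of at most $e^{\xi m_0}$. □

The last lemma separates ordinary sales figures from rare ones.

**Lemma A.7.** *Let $B_\pm=\mathrm{Bin}(N,d_\pm)$, where $d_\pm\in[d_0,1-d_0]$, $|d_+-d_-|\le\zeta$ and $N\zeta$ is sufficiently small. For each $z\in[1,N]$, there is a law $Q$ such that*
$$|\log(Q/B_+)|\le C\zeta\sqrt{Nz},\qquad \mathrm{KL}(B_-\|Q)\le CN\zeta^2e^{-z}.$$
*For $z=N$, one can take $Q=B_-$.*

*Proof.* Let $Y=X-Nd_+$, and take expectations under $B_+$. We have
$$\log\frac{B_-(X)}{B_+(X)}=Y\log\frac{d_-(1-d_+)}{d_+(1-d_-)}-N\,\mathrm{kl}(d_+,d_-).$$
Hence $\Lambda=B_-/B_+-1$ satisfies $\mathbb E\Lambda=0$ and $|\Lambda|\le\min\{1/4,\ C\zeta(|Y|+1)\}$.

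Put $\Lambda_1=\Lambda\,\mathbb I\{|Y|\le\sqrt{Nz}\}$ and $\Lambda_2=\Lambda-\Lambda_1$, and define
$$Q=(1+\Lambda_1-\mathbb E\Lambda_1)B_+ .$$
This is a probability law. It satisfies the first bound, and $Q\ge B_+/2$. Also $B_--Q=(\Lambda_2-\mathbb E\Lambda_2)B_+$. Bounding relative entropy by the $\chi^2$ divergence gives
$$\mathrm{KL}(B_-\|Q)\le2\,\mathbb E\Lambda_2^2\le C\zeta^2\,(\mathbb EY^4)^{1/2}\,\mathbb P(|Y|>\sqrt{Nz})^{1/2}\le CN\zeta^2e^{-z}.$$
If $z=N$, then $\Lambda_2=0$, so $Q=B_-$. □

*Proof of Theorem 2.3(1) and (3).* Apply Lemma A.5 with $w$ of order $\epsilon^{1/(1+\kappa)}$, chosen so that the losses in its parts 2 and 3 are at least $4\epsilon$. The two demands then differ by at most $\zeta=C\epsilon$.

Fix one of the intervals $I$, and let $E$ be the event $\{p_{t^\circ}\ge\bar p\}$. An $\epsilon$ dominant algorithm must satisfy
$$\mathbb P_+(E)\le1/4,\qquad \mathbb P_-(E)\ge3/4.\tag{A.8}$$
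At any price, the laws of one period's sales under $F_-$ and $F_+$ have relative entropy at most $CN\zeta^2$. By the chain rule, the histories up to $t^\circ$ have relative entropy at most $CN\zeta^2/(1-\delta)\le CA$. Pinsker's inequality says that total variation is at most $\sqrt{\mathrm{KL}/2}$. With (A.8), it forces $A\ge c$. This proves (1).

For (3), let $m_I$ be the number of states whose price lies in $I$. Put $z=\min\{N,\log(C_2A)\}$ for a large constant $C_2$. Consider an artificial market in which sales at each price in $I$ follow the law $Q$ of Lemma A.7. At other prices, sales follow the common law of $F_+$ and $F_-$. The lemma applies because $N\zeta\le C\epsilon^{1/2}$ is small.

The relative entropy of the history up to $t^\circ$ under $F_-$, with respect to the artificial market, is zero if $z=N$. Otherwise it is at most $CAe^{-z}\le1/64$. By Pinsker's inequality, $E$ has probability at least $5/8$ in the artificial market.

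The machine's transition matrices under $F_+$ and in the artificial market differ in only $m_I$ rows. In those rows, the entries are within a factor $e^\xi$, where $\xi=C\epsilon\sqrt{Nz}$. Lemma A.6 and (A.8) give $5/8\le e^{2\xi m_I}/4$. Therefore
$$m_I\ge\frac c{\epsilon\sqrt{Nz}}.\tag{A.9}$$
Summing over the $c/w$ disjoint intervals, and using $z\le C\min\{N,\log A\}$, gives $|S|\ge cM$. □

*Proof of Proposition 5.1.* Let $S_I$ be the set of states that draw a price in $I$ with probability above $c'/A$, for a small constant $c'$. In the artificial market, use $Q$ only when the state is in $S_I$ and the price is in $I$. Use the law of $F_+$ otherwise.

The states outside $S_I$ add at most $(c'/A)\cdot CA\le1/64$ to the relative entropy. So $E$ still has probability at least $5/8$. Lemma A.6 applies as before, and (A.9) holds for $|S_I|$. A state belongs to at most $A/c'$ of the sets $S_I$. Under the restriction on its price range, it belongs to at most $C(1+B)$ of them. Summing over $I$ gives both claims. □

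*Proof of Theorem 2.4(2).* Apply Lemma A.5 with $\kappa=1$ and $w=2\mu/\beta$. The demands then differ by $O(\mu^2)$. At every date $t\ge T$, the forecast price exceeds $\bar p$ with probability at most $\lambda$ under $F_+$, and with probability at least $1-\lambda$ under $F_-$.

The histories before date $T$ have relative entropy at most $CT\mu^4$. Hence $CT\mu^4\ge\mathrm{kl}(1-\lambda,\lambda)\ge cL$, which is the bound on $T$.

For a machine, the transition matrices under $F_+$ and $F_-$ differ in $m_I$ rows, by factors of at most $e^{C\mu^2}$. Apply Lemma A.6 to the set of states whose forecast price exceeds $\bar p$, and let $\delta\to1$. This gives $1-\lambda\le e^{2C\mu^2m_I}\lambda$, so that $m_I\ge cL/\mu^2$. There are at least $c/\mu$ disjoint intervals, and therefore $|S|\ge c\mu^{-3}L$. □
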